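# The Price of Exact Stein Classes for Truncated Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein estimators for truncated densities rely on test functions which vanish on the truncation boundary. The truncated kernelised Stein discrepancy (TKSD) of Williams and Liu (2023) imposes this at only $m$ points, so Stein's identity holds up to a defect, and consistency is proved after letting $m\to\infty$. We show that removing the defect has a statistical price. The task is to estimate a mean in $[-1,1]^d$ of an identity-covariance Gaussian truncated to the positive orthant. We allow any boundary points and any sufficiently regular scalar kernel, shared by all coordinates as in TKSD and chosen independently of the data. Among classes with normalised defect at most $\delta\le 1/16$, the least worst-case asymptotic variance is, up to universal constants,
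$$\min\Big\{d^2,\ d^{3/2}+d\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^{3/2}\Big\},$$
against order $d$ for maximum likelihood. In particular, TKSD with a designed kernel and $d$ designed boundary points has bias at most $d^{-d^{1/3}}$ for large $d$, and its variance improves on every exact scalar-kernel class by a factor of order $\sqrt d$. The gain depends on the domain. It has order at least $d$ on small cubes, and it disappears on a slight convex perturbation of an orthant once $\delta$ is polynomially small.

## 1 Introduction

A dataset is truncated when only the observations falling in a domain $V$ are recorded. The likelihood then involves an integral over $V$, which is rarely available in closed form. Score-based methods avoid this integral through integration by parts, but on a truncated domain that step leaves a boundary term.

Truncated score matching, or *TruncSM* (Liu et al., 2022), and the bounded-domain kernelised Stein discrepancy, or bd-KSD (Xu, 2022), remove the boundary term using a weight which is zero on $\partial V$. Williams and Liu (2023) instead introduced *approximate Stein classes*, for which the term is only small. Their TKSD estimator uses the functions in a reproducing kernel Hilbert space (RKHS) which vanish at $m$ boundary points. They prove an $O_P(n^{-1/2})$ error bound from $n$ observations after taking $m\to\infty$, where the class becomes exact. Yet in several of their Gaussian mean experiments, TKSD with finite $m$ is more accurate than the methods which use the exact boundary.

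In this paper, we ask whether an approximate Stein class can be better than *every* exact one, and by how much. We study the Gaussian mean model with identity covariance, and estimators built from one scalar kernel, which include all three methods above. Variance always means the trace of the asymptotic covariance. The contributions are as follows.

- On the orthant, we construct a TKSD estimator with $m=d$, exponentially small bias and variance $O(d^{3/2})$. At mean zero, every exact class has variance at least $4d^2/\pi^2$.
- On the same domain, we prove a matching lower bound for all admissible kernels and all boundary sets, at every level of defect up to $1/16$ (Theorem 5.7). At mean zero we also find the leading constants at both ends of the trade-off.
- We give one convex domain on which an approximate class nearly attains the Cramér–Rao bound, and another on which every class with polynomially small defect loses a factor of order $d$ (Section 6).

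## 2 Problem Setup

**The Problem.** Let $V\subset\mathbb R^d$ be open and convex, and let $\Theta=[-1,1]^d$. We observe $n$ independent samples from
$$q_\theta(x)\propto e^{-|x-\theta|^2/2},\qquad x\in V,$$
for an unknown $\theta\in\Theta$. Maximum likelihood attains the Cramér–Rao variance $\mathrm{CR}_\theta=\operatorname{tr}\operatorname{Cov}_\theta(X)^{-1}$.

**The Aims.** We seek the least variance that any kernel and boundary set can achieve, when Stein's identity must hold to a prescribed accuracy throughout the model. The kernel and boundary points may depend on $V$ and $d$, but not on the observations. If they are random, our results apply conditionally on them.

We write $\mathbb E_\theta$ for expectation under $q_\theta$ and $\|\cdot\|_\theta$ for the $L^2(q_\theta)$ norm, and drop the subscript when $\theta=0$. Positive constants $c,C$ are universal and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

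## 3 Background

### 3.1 Stein's Identity with a Boundary

Call a function on $\bar V$ *regular* if it is locally Lipschitz, and both it and its gradient grow at most exponentially. The Langevin Stein operator sends a vector field $g$ to $\mathcal T_\theta g=\sum_l(\mathcal A_\theta g_l)_l$, where
$$\mathcal A_\theta h=\nabla(hq_\theta)/q_\theta=\nabla h+(\theta-x)h .$$
Let $\hat u$ be the outward unit normal. For a regular function $h$ and a regular field $F$, the divergence theorem gives
$$\oint_{\partial V}q_\theta\,h\,F\cdot\hat u\,ds=\mathbb E_\theta[\mathcal A_\theta h\cdot F]+\mathbb E_\theta[h\operatorname{div}F].\tag{1}$$
Stein's identity $\mathbb E_\theta\mathcal T_\theta g=0$ therefore holds whenever $g$ vanishes on $\partial V$.

### 3.2 Estimators for a Truncated Support

Let $\kappa$ be a positive semidefinite kernel on $\bar V$, with RKHS $\mathcal H$ and feature map $\Phi(x)=\kappa(x,\cdot)$. Minimising the empirical Stein discrepancy defined by the unit ball of $\mathcal H^d$ (Barp et al., 2019) gives
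$$\hat\theta_l=\big\langle\,\overline{x_l\Phi-\partial_l\Phi},\ \overline\Phi\,\big\rangle_{\mathcal H}\Big/\big\|\overline\Phi\big\|_{\mathcal H}^2,\tag{2}$$
where a bar denotes a sample mean. The methods of Section 1 are special cases.

- *TruncSM* with a scalar weight $w$ has $\kappa(x,y)=w(x)w(y)$.
- bd-KSD has $\kappa(x,y)=w(x)k(x,y)w(y)$.
- TKSD has $\kappa(x,y)=k(x,y)-\varphi_x(K')^{-1}\varphi_y^\top$. Here $\varphi_x=(k(x,x_i'))_{i\le m}$, and $K'$ is the Gram matrix of the boundary points $x_i'$. The space $\mathcal H$ consists of the functions in the RKHS of $k$ which vanish at these points.

TKSD with a regularised $K'$, and its limit as $m\to\infty$, are also of the form (2).

### 3.3 Efficiency of Score-Based Estimators

Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. For truncated models, Fischer et al. (2024) analyse Stein moment estimators whose test functions vanish on the boundary, and Vári-Kakas and Wiedmer (2026) use such identities when the boundary is unknown and algebraic. Kume and Walker (2026) combine several weights by the generalised method of moments. Shetty et al. (2026) observe in a symmetric example that some parameters can be recovered although the weight does not vanish on the boundary. We know of no earlier result which determines the optimal variance as a function of the Stein defect.

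Several of our tools are classical. That reducing bias can force variance to grow is known in other problems (Doss and Sethuraman, 1989; Derumigny and Schmidt-Hieber, 2023). Our construction uses vanishing moments, as boundary kernels do in smoothing (Gasser and Müller, 1979). Bounding an energy from below with a field of prescribed divergence is familiar from torsional rigidity (Pólya and Szegő, 1951).

## 4 The Defect of an Approximate Stein Class

Rescaling $\kappa$ changes the error in Stein's identity without changing (2), so this error must be normalised.

**Definition 4.1.** A kernel $\kappa$ is *admissible* if $\Phi:\bar V\to\mathcal H$ is regular and $\mathbb E_\theta\kappa(X,X')>0$ for all $\theta\in\Theta$, where $X,X'$ are independent. Its *defect* and *normalised defect* are
$$\varepsilon(\kappa)=\sup_{\theta\in\Theta}\ \sup_{\|g\|_{\mathcal H^d}\le1}\mathbb E_\theta\mathcal T_\theta g,\qquad \delta(\kappa)=\varepsilon(\kappa)\,\sup_{\theta\in\Theta}\frac{(\mathbb E_\theta\kappa(X,X))^{1/2}}{\mathbb E_\theta\kappa(X,X')}.$$
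The class is *exact* if $\delta(\kappa)=0$.

Both ingredients appear in Williams and Liu (2023). The defect is the error in their approximate Stein identity (Theorem 5.5), taken uniformly over the model. The population squared discrepancy has Hessian $2\mathbb E_\theta\kappa(X,X')I_d$. So if $k(x,x)\le1$ and this Hessian is at least $\Lambda_{\min}I_d$ on $\Theta$, a population version of their Assumption 5.9, then $\delta(\kappa)\le2\varepsilon(\kappa)/\Lambda_{\min}$.

We first show that every kernel acts through a single function.

**Lemma 4.2.** *Let $\kappa$ be admissible with $\delta(\kappa)\le\delta$, and let the true parameter be $\theta$. There is a $\theta^\circ$ with $|\theta^\circ-\theta|\le\delta$ such that $\sqrt n(\hat\theta-\theta^\circ)$ converges in law to a centred Gaussian. Let $v_\theta(\kappa)$ be the trace of its covariance. The function $h(x)=\mathbb E_\theta\kappa(x,X)/\mathbb E_\theta\kappa(X,X')$ is regular and satisfies*
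$$\mathbb E_\theta h=1,\qquad \sup_{\vartheta\in\Theta}|\mathbb E_\vartheta\mathcal A_\vartheta h|\le\delta,\qquad \Big|\sqrt{v_\theta(\kappa)}-\|\mathcal A_\theta h\|_\theta\Big|\le\delta.\tag{3}$$
*If $\delta=0$, then $h$ vanishes on $\partial V$.*

The proof is a linearisation of (2), see Appendix A.1. We call $h$ the *weight* of $\kappa$ at $\theta$. The quantities to be determined are
$$\mathcal V(\delta)=\inf_{\delta(\kappa)\le\delta}\ \sup_{\theta\in\Theta}v_\theta(\kappa),\qquad \mathcal V_0(\delta)=\inf_{\delta(\kappa)\le\delta}v_0(\kappa),$$
with infima over admissible kernels. For $0<\delta\le1/16$, put $N_\delta=\log(1/\delta)/\log\log(1/\delta)$, and put $N_0=\infty$.

## 5 Defect and Variance on the Orthant

In this section $V=(0,\infty)^d$. Then $q_\theta(x)=\prod_l\rho_{\theta_l}(x_l)$, where $\rho_t$ is the $\mathcal N(t,1)$ density truncated to $(0,\infty)$. We use $\mathbb E_t$ and $\|\cdot\|_t$ for functions of one variable, and set $\lambda=\rho_0(0)=\sqrt{2/\pi}$. Integration by parts in each coordinate gives
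$$(\mathbb E_\theta\mathcal A_\theta h)_l=-\rho_{\theta_l}(0)\,\mathbb E_\theta[h\mid x_l=0],\tag{4}$$
$$\|\mathcal A_\theta h\|_\theta^2=\|\nabla h\|_\theta^2+d\|h\|_\theta^2-\sum_l\theta_l\rho_{\theta_l}(0)\,\mathbb E_\theta[h^2\mid x_l=0].\tag{5}$$
We write $\mathcal E(h)=\|\mathcal A_0h\|^2=\|\nabla h\|^2+d\|h\|^2$.

### 5.1 An Approximate Stein Class from $d$ Boundary Points

By (4), the weight need only have a small *mean* on each face. We arrange this with a boundary layer of width $1/A$ whose mean is nearly zero throughout the model.

**Lemma 5.1.** *There is a $c_0>0$ with the following property. For every integer $J\ge1$ and every $A>0$ with $\eta=J^{3/2}/A\le c_0$, there is a smooth regular $\psi$ on $[0,\infty)$ with $\psi(0)=1$, with a zero $z>0$, and with*
$$\|\psi\|_t^2\le C/A,\qquad\|\psi'\|_t^2\le CA,\qquad|\mathbb E_t\psi|\le(C/J)^{J/2}\qquad(|t|\le1).$$
*As $\eta\to0$, both $A\|\psi\|^2$ and $\|\psi'\|^2/A$ tend to $\lambda/2$.*

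The function is $e^{-Ax}$ with its low-degree part removed, see Appendix A.2. Consider TKSD with
$$k(x,y)=1+\sum_l\psi(x_l)\psi(y_l),\qquad x_l'=z(\mathbf 1-e_l),\quad l=1,\dots,d.\tag{6}$$
A function $a_0+\sum_ja_j\psi(x_j)$ takes the value $a_0+a_l$ at $x'_l$. Hence $\mathcal H$ is spanned by
$$h_\psi(x)=1-\sum_l\psi(x_l).$$

**Proposition 5.2.** *For $0<\delta\le1/16$, the function $\psi$ can be chosen so that (6) has normalised defect at most $\delta$, and variance at most $C(d^{3/2}+dN_\delta^{3/2})$ at every $\theta\in\Theta$.*

Appendix A.3 contains the calculation.

### 5.2 Lower Bounds for Every Kernel

The first bound uses Stein's identity only at the true parameter.

**Lemma 5.3.** *If $h$ is regular, $\mathbb Eh=1$ and $|\mathbb E\mathcal A_0h|\le\delta\le1/16$, then $\mathcal E(h)\ge\lambda\sqrt d\,(\sqrt d-\delta/\lambda)^2$.*

This follows from a Hermite expansion, see Appendix A.4. To go further, we test $h$ on each face against functions of at most two coordinates.

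**Lemma 5.4.** *Let $K\ge1$ and $9K\le A\le d$. Let $\zeta$ be a finite linear combination of functions $e^{tx}$, $t\le0$, with*
$$\zeta(0)=1,\qquad\|\zeta\|^2\le K/A,\qquad\|\zeta'\|^2\le KA.$$
*Then $\mu=-\mathbb E\zeta'$ is at least $2/5$. Put $Y=-\zeta'/\mu-1$. Let $M_j^l$ be the average of $\prod_{i\in S}Y(x_i)$ over the $j$-element sets $S\subset\{1,\dots,d\}\setminus\{l\}$, and put $G_l=1-M_1^l+M_2^l$. Then $\|G_l\|\le C_K$, and every regular $h$ satisfies*
$$\Big|\mathbb Eh-\frac{\lambda}{\mu d}\sum_l\mathbb E[hG_l\mid x_l=0]\Big|\le C_K\sqrt{\frac{\mathcal E(h)}{dA}},\tag{7}$$
*where $C_K$ depends only on $K$.*

The proof constructs a field whose divergence is one up to a third-order interaction, see Appendix A.5. The boundary term in (7) is controlled by the defect when $\zeta$ uses only exponents which belong to the model.

**Lemma 5.5.** *For every integer $J\ge64$ there is a function $\zeta(x)=\sum_{j=0}^Jw_je^{-jx/J}$ with*
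$$\zeta(0)=1,\qquad\|\zeta\|^2\le CJ^{-3/2},\qquad\|\zeta'\|^2\le CJ^{3/2},\qquad\sum_j|w_j|\le(8J)^J.$$

The construction is in Appendix A.6.

**Remark 5.6.** Take $d\ge9$, $A=d$ and $\zeta=e^{-dx}$ in (7). If $\mathbb Eh=1$ and $\mathbb E[h^2\mid x_l=0]\le c$ on every face, then $\mathcal E(h)\ge cd^2$. Any gain in order must therefore come from cancellation on the boundary. It cannot come from making the weight pointwise small there, which is how Lemma 5.2 of Williams and Liu (2023) controls the defect.

### 5.3 Trade-off Analysis

**Theorem 5.7.** *Let $V=(0,\infty)^d$.*

1. *For all $d\ge1$ and $0\le\delta\le1/16$,*
$$\mathcal V(\delta)\asymp\mathcal V_0(\delta)\asymp\min\{d^2,\ d^{3/2}+dN_\delta^{3/2}\}.$$
2. *If $d\to\infty$, $\delta\le1/16$ and $\log(1/\delta)=o(d^{1/3}\log d)$, then $\mathcal V_0(\delta)\sim\sqrt{2/\pi}\,d^{3/2}$. TKSD with (6) attains this value asymptotically.*
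3. *For every $d$ we have $\mathcal V_0(0)\ge4d^2/\pi^2$, and $\mathcal V_0(0)\sim4d^2/\pi^2$ as $d\to\infty$.*

The proof combines the results above, see Appendix A.7. For comparison, $\mathrm{CR}_0=d/(1-2/\pi)$.

There are three regimes. Accuracy in Stein's identity is free until $\log(1/\delta)$ reaches order $d^{1/3}\log d$. The variance then grows. Once $\log(1/\delta)$ has order $d^{2/3}\log d$, an approximate class is as costly as an exact one.

The upper bound also holds at finite sample sizes.

**Corollary 5.8.** *For $d\ge6$ there is a choice of (6) such that, for all $\theta\in\Theta$ and $C\sqrt d\le n\le d^{\,d^{1/3}}$, we have $|\hat\theta-\theta|^2\le Cd^{3/2}/n$ with probability at least $0.9$.*

This is proved in Appendix A.8.

## 6 Other Convex Domains

The gain over exact classes can be larger than $\sqrt d$.

**Proposition 6.1.** *Fix $d$, let $V=(-r,r)^d$, and let $r\to0$. There is a TKSD estimator with $m=d$, normalised defect $O(r^2)$ and $v_\theta/\mathrm{CR}_\theta\to1$ uniformly on $\Theta$. For small $r$, every exact class has $v_\theta/\mathrm{CR}_\theta\ge d/24$ on $\Theta$.*

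The proof uses a quadratic $\psi$, see Appendix A.9. The gain can also be absent.

**Theorem 6.2.** *For all large $d$ there is an open convex $V\subset\mathbb R\times(0,\infty)^d$, carrying all but a fraction $O(d^{-6})$ of the standard Gaussian mass of that set, with the following property. For $\Theta=[-1,1]^{d+1}$ we have $\mathrm{CR}_0\le Cd$, but*
$$\mathcal V_0(\delta)\asymp d^2\qquad\text{for all }0\le\delta\le d^{-13}.$$

On $\mathbb R\times(0,\infty)^d$ itself, the class (6) still achieves order $d^{3/2}$, since the extra coordinate adds no defect and adds only $\|h_\psi\|_\theta^2$ to (5). The proof bends each face slightly along that coordinate. Stein's identity in the new direction then tests $h$ against a boundary function of our choice, see Appendix A.10.

## 7 Discussion

For a Gaussian mean on the orthant, the limit $m\to\infty$ costs a factor of order $\sqrt d$ in variance, however the kernel is chosen. Keeping $m$ finite recovers this factor, and the remaining gap of order $\sqrt d$ to maximum likelihood cannot be closed at normalised defect below $1/16$. On the domain of Theorem 6.2, no kernel and no boundary set with polynomially small defect avoids the full factor $d$.

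These results have limitations. They concern one scalar kernel for all coordinates. On the axis-aligned orthant, separate weights for each coordinate (Yu et al., 2019) reduce the problem to $d$ univariate ones and give variance $O(d)$. The lower bounds concern the limiting variance of a class fixed independently of the data, and are not finite-sample bounds. Finally, our constructions use knowledge of $V$. Whether a generic kernel with random boundary points can produce the same cancellation remains open.

## A Proofs

### A.1 Proof of Lemma 4.2

Put $a=\mathbb E_\theta\Phi$ and $b_{\vartheta,l}=\mathbb E_\vartheta(\mathcal A_\vartheta\Phi)_l$. Then
$$\|a\|_{\mathcal H}^2=\mathbb E_\theta\kappa(X,X')\le\mathbb E_\theta\kappa(X,X),\qquad\sum_l\|b_{\vartheta,l}\|_{\mathcal H}^2\le\varepsilon(\kappa)^2 .$$
The function $h=a/\|a\|_{\mathcal H}^2$ is regular because $h(x)=\langle h,\Phi(x)\rangle$, and $\mathbb E_\theta h=\langle h,a\rangle=1$. The vector $\mathbb E_\vartheta\mathcal A_\vartheta h$ has entries $\langle h,b_{\vartheta,l}\rangle$, so its norm is at most $\varepsilon(\kappa)/\|a\|_{\mathcal H}\le\delta$.

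Let $\beta_l=\langle h,b_{\theta,l}\rangle$, $\theta^\circ=\theta-\beta$ and $\xi_l=(\mathcal A_\theta\Phi)_l-\beta_l\Phi$. The mean $\mathbb E_\theta\xi_l=b_{\theta,l}-\beta_la$ is orthogonal to $a$. Sample means of $\xi_l$ and $\Phi$ are within $O_P(n^{-1/2})$ of their expectations, so (2) gives
$$\theta^\circ_l-\hat\theta_l=\frac{\langle\overline{\xi_l},\overline\Phi\rangle}{\|\overline\Phi\|_{\mathcal H}^2}=\frac{\langle\overline{\xi_l},a\rangle+\langle\mathbb E_\theta\xi_l,\overline\Phi\rangle}{\|a\|_{\mathcal H}^2}+O_P(n^{-1}).$$
The leading term is the sample mean of the centred function $(\mathcal A_\theta h)_l+r_l$, where $r_l=(b_{\theta,l}-2\beta_la)/\|a\|^2_{\mathcal H}$. The central limit theorem gives $v_\theta=\|\mathcal A_\theta h+r\|_\theta^2$. The element $b_{\theta,l}-2\beta_la$ is a reflection of $b_{\theta,l}$, so
$$\|r\|_\theta^2\le\mathbb E_\theta\kappa(X,X)\sum_l\|r_l\|_{\mathcal H}^2\le\delta^2 .$$
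This proves (3).

If $\delta=0$, then by (1) the Laplace transform of each signed measure $q_0h\hat u_l\,ds$ vanishes on $\Theta$. These measures are therefore zero, and $h=0$ on $\partial V$ by continuity. ∎

### A.2 Proof of Lemma 5.1

We use three classical inequalities for a polynomial $p$ of degree at most $D$ (Hille et al., 1937; Borwein and Erdélyi, 1995):
$$\sup_{[0,R]}p^2\le\frac{(D+1)^2}{R}\int_0^Rp^2,\qquad\int_0^Rp'^2\le\frac{CD^4}{R^2}\int_0^Rp^2,\tag{8}$$
$$|p(x)|\le(4x/R)^D\sup_{[0,R]}|p|\qquad(x\ge R).\tag{9}$$

**Weighted inequalities.** Let $W(x)=e^{-(x-1)^2/4}$, so that $\rho_1\propto W^2$, and write $\|\cdot\|_*$ for the $L^2(\rho_1)$ norm. For $\deg p\le J$ we need
$$\sup_{x\ge0}|p|W\le CJ^{3/4}\|p\|_*,\qquad\|p'\|_*\le CJ^{3/2}\|p\|_* .\tag{10}$$
Bounds of this kind are standard for exponential weights, and we include a proof.

Applying (8) and (9) on $[0,\sqrt J]$ gives $p(x)^2\le(Cx^2/J)^J\|p\|_*^2$ for $x\ge\sqrt J$. Take $R=C_0\sqrt J$ with $C_0$ large. Then $p^2W^2\le e^{-x^2/8}\|p\|_*^2$ for $x\ge R$, and at least half of $\|p\|_*^2$ comes from $[0,R]$. The same holds for $p'$. It thus suffices to prove (10) on $[0,R]$.

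The entire function $W$ is bounded by $e^{CR^2}$ on the disc of radius $3R$. By Cauchy's estimates, it has a Taylor polynomial $s$ of degree $O(J)$ with $|s-W|+|s'-W'|\le W/2$ on $[0,R]$. On this interval $W/2\le s\le2W$ and
$$|p'|W\le2|(ps)'|+2R|p|W.$$
Applying (8) to $ps$ proves (10), since $J^2/R\asymp J^{3/2}$.

**Construction.** Let $p$ be the $L^2(\rho_1)$ projection of $e^{-Ax}$ onto the polynomials of degree at most $J$. By (10),
$$\|p\|_*^2=\mathbb E_1[e^{-Ax}p]\le CA^{-1}J^{3/4}\|p\|_*.$$
Using (10) again,
$$\|p\|_*\le C\sqrt{\eta/A},\qquad|p(0)|\le C\eta,\qquad\|p'\|_*\le C\eta^{3/2}\sqrt A .$$
For small $c_0$, define $\psi=(e^{-Ax}-p)/(1-p(0))$. Since $\psi(0)=1$ and $\mathbb E_1\psi=0$, it has a positive zero. Since $\rho_t\le C\rho_1$ for $|t|\le1$, the two norm bounds follow. If $\eta\to0$, then $A\to\infty$ and $A\|e^{-Ax}\|^2\to\lambda/2$, while the contributions of $p$ are negligible. This gives the two limits.

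Finally, $\mathbb E_t\psi=(\rho_t(0)/\rho_1(0))\,\mathbb E_1[\psi e^{(t-1)x}]$. By orthogonality we may subtract the Taylor polynomial of degree $J-1$ from the exponential. The remainder is at most $(2x)^J/J!$ in absolute value, and $\|x^J\|_*\le(CJ)^{J/2}$. The Cauchy–Schwarz inequality gives $|\mathbb E_t\psi|\le(C/J)^{J/2}$. ∎

### A.3 Proof of Proposition 5.2

In Lemma 5.1 take
$$J=\lceil C_1(N_\delta+\log d)\rceil,\qquad A=\max\{\sqrt d,\ J^{3/2}/c_0\}\le C(\sqrt d+N_\delta^{3/2}).$$
Let $\tau=\sup_{|t|\le1}|\mathbb E_t\psi|$. We have $N_\delta\ge e$ and $N_\delta\log N_\delta\ge\frac12\log(1/\delta)$. So for any prescribed small $c_1$, a large $C_1$ gives $\tau\le c_1\delta/d^2$.

On the face $x_l=0$ we have $h_\psi=-\sum_{j\ne l}\psi(x_j)$. By independence and (4), uniformly on $\Theta$,
$$|\mathbb E_\theta h_\psi-1|\le d\tau\le\tfrac12,\qquad\operatorname{Var}_\theta h_\psi\le Cd/A,\qquad|\mathbb E_\theta\mathcal A_\theta h_\psi|\le Cd^{3/2}\tau .\tag{11}$$
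Up to scale, $\kappa(x,y)=h_\psi(x)h_\psi(y)$. It is admissible, and
$$\delta(\kappa)\le Cd^{3/2}\tau\,\sup_\theta\frac{\|h_\psi\|_\theta}{(\mathbb E_\theta h_\psi)^2}\le Cd^2\tau\le\delta .$$

Also $\|\nabla h_\psi\|_\theta^2\le CdA$. The second moment of $h_\psi$ is at most $C(1+d/A)$, both in $V$ and on each face. Thus (5) gives
$$\|\mathcal A_\theta h_\psi\|_\theta^2\le C(dA+d^2/A)\le CdA.$$
The weight of $\kappa$ is $h_\psi/\mathbb E_\theta h_\psi$, and (3) completes the proof. ∎

### A.4 Proof of Lemma 5.3

Let $H_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. The even ones form an orthonormal basis of $L^2(\rho_0)$, and so do the odd ones. Mehler's formula gives
$$\sum_{j\ge1}H_{2j}(0)^2e^{-2jt}=(1-e^{-2t})^{-1/2}-1\le(2t)^{-1/2}.\tag{12}$$
Extend $h$ to $\mathbb R^d$ evenly in every coordinate. The extension is regular, so its Hermite coefficients satisfy
$$\mathcal E(h)=\sum_\alpha(|\alpha|+d)\,h_\alpha^2,\tag{13}$$
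where $|\alpha|$ is the total degree.

Put $m_l=\mathbb E[h\mid x_l=0]$ and $c_{l,j}=\mathbb E[hH_{2j}(x_l)]$. The Hermite series of $\mathbb E[h\mid x_l]$ converges in the one-dimensional Gaussian Sobolev space, and hence pointwise. So $m_l-1=\sum_{j\ge1}c_{l,j}H_{2j}(0)$. By (12),
$$\sum_{j\ge1}\frac{H_{2j}(0)^2}{2j+d}\le\int_0^\infty\frac{e^{-dt}}{\sqrt{2t}}\,\mathrm dt=\frac1{\lambda\sqrt d}.$$
The Cauchy–Schwarz inequality and (13) now give
$$\mathcal E(h)\ge\sum_l\sum_{j\ge1}(2j+d)c_{l,j}^2\ge\lambda\sqrt d\,\sum_l(1-m_l)^2.$$
By (4), $\sum_lm_l^2\le\delta^2/\lambda^2$, and the triangle inequality finishes the proof. ∎

### A.5 Proof of Lemma 5.4

Constants in this proof may depend on $K$. For a polynomial $u$, integration by parts gives
$$-\mathbb E[\zeta'u]=\lambda u(0)+\mathbb E[\zeta(u'-xu)].\tag{14}$$
Taking $u=1$ yields $\mu\ge\lambda-\|\zeta\|\ge\lambda-1/3>2/5$. Hence $\mathbb EY=0$ and $\|Y\|^2\le CA\le Cd$. Products of $Y$ over different sets of coordinates are orthogonal, so
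$$\|G_l\|^2=1+\frac{\|Y\|^2}{d-1}+\frac{\|Y\|^4}{\binom{d-1}2}\le C .$$

**The field.** Define $F_l=-\zeta(x_l)G_l/(\mu d)$. Since $G_l$ does not depend on $x_l$, we have $\|F\|^2\le C/(dA)$.

Let $M_j$ be the average of $\prod_{i\in S}Y(x_i)$ over all $j$-element subsets of $\{1,\dots,d\}$, and set $M_0=M_0^l=1$. By symmetry, the average over $l$ of $(1+Y(x_l))M_j^l$ is $M_j+M_{j+1}$. Therefore
$$\operatorname{div}F=(1+M_1)-(M_1+M_2)+(M_2+M_3)=1+M_3 .$$
Identity (1) becomes
$$\frac\lambda{\mu d}\sum_l\mathbb E[hG_l\mid x_l=0]-\mathbb Eh=\mathbb E[\mathcal A_0h\cdot F]+\mathbb E[hM_3].$$
The first term on the right is at most $C\sqrt{\mathcal E(h)/(dA)}$ in absolute value. It remains to bound the second.

**The remainder.** Let $U_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies the Hermite coefficient of index $\alpha$ by $e^{-t|\alpha|}$. We apply it to even extensions. By (13) and the Cauchy–Schwarz inequality, every square-integrable $f$ satisfies
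$$(\mathbb E[hf])^2\le\mathcal E(h)\int_0^\infty e^{-dt}\,\mathbb E[fU_tf]\,\mathrm dt .\tag{15}$$
By the product structure, $\mathbb E[M_3U_tM_3]=\binom d3^{-1}\mathbb E[YU_tY]^3$.

Take $u=H_{2j}$ in (14), with $j\ge1$. Since $H_{2j}'-xH_{2j}=-\sqrt{2j+1}\,H_{2j+1}$,
$$\mu\,\mathbb E[YH_{2j}]=\lambda H_{2j}(0)-\sqrt{2j+1}\ \mathbb E[\zeta H_{2j+1}].$$
Now use (12), the bound $(2j+1)e^{-2jt}\le1/t$, and Bessel's inequality in the odd basis. These give
$$\mathbb E[YU_tY]\le C\big(t^{-1/2}+(At)^{-1}\big).$$
For $t\ge A^{-2}$ this is at most $Ct^{-1/2}$. For smaller $t$ we use $\mathbb E[YU_tY]\le\|Y\|^2\le CA$. Thus
$$(\mathbb E[hM_3])^2\le\frac{C\mathcal E(h)}{d^3}\int_0^\infty\min\{A,t^{-1/2}\}^3\,\mathrm dt\le\frac{CA\,\mathcal E(h)}{d^3}\le\frac{C\mathcal E(h)}{dA},$$
where the last step uses $A\le d$. ∎

### A.6 Proof of Lemma 5.5

Let $R=8\sqrt J\le J$, let $P_i$ be the Legendre polynomials, and put
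$$p(y)=\frac1{(J+1)^2}\sum_{i=0}^J(2i+1)P_i(1-2y/R).$$
Then $p(0)=1$, $|p|\le1$ on $[0,R]$, and $\int_0^Rp^2=R/(J+1)^2$. By (8), $\int_0^Rp'^2\le CJ^{3/2}$ and $\sup_{[0,R]}|p'|\le CJ^2$.

Define $\zeta(x)=p(y(x))$ with $y(x)=J(1-e^{-x/J})$. We have $0\le y\le x$ and $0<y'\le1$, with $y'\ge1/e$ on $[0,R]$. A change of variables shows that $[0,R]$ contributes at most $CJ^{-3/2}$ to $\|\zeta\|^2$ and at most $CJ^{3/2}$ to $\|\zeta'\|^2$.

For $x\ge R$, (9) gives $|\zeta|+|\zeta'|\le CJ^2(4x/R)^J$. Since
$$\mathbb E(4x/R)^{2J}\le(32J/R^2)^J=2^{-J},$$
the tail contributes at most $CJ^42^{-J}$ to either squared norm.

The coefficients of $P_i(1-2s)$ in $s$ have absolute sum $\sum_j\binom ij\binom{i+j}j\le8^i$. We substitute $s=(J/R)(1-e^{-x/J})$, whose coefficients have absolute sum $2J/R\le J$. As $p$ is a convex combination of these Legendre polynomials, $\sum_j|w_j|\le(8J)^J$. ∎

### A.7 Proof of Theorem 5.7

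**Part 1, upper bound.** Proposition 5.2 gives the second term of the minimum. For the first, take the exact kernel $w(x)w(y)$ with $w=\min\{1/d,x_1,\dots,x_d\}$. The densities $\rho_t$ are uniformly bounded, so a union bound gives $\mathbb E_\theta w\ge c/d$. By (5), $\|\mathcal A_\theta w\|_\theta^2\le2$. Hence $v_\theta\le Cd^2$.

**Part 1, lower bound.** Let $\delta(\kappa)\le\delta$, and let $h$ be the weight of $\kappa$ at zero. Since $\mathcal E(h)\ge d$, (3) gives $v_0(\kappa)\ge\mathcal E(h)/4$. Lemma 5.3 gives $\mathcal E(h)\ge cd^{3/2}$. It remains to prove
$$\mathcal E(h)\ge cd\min\{d,N_\delta^{3/2}\}.$$

Put $J=\lfloor\frac18\min\{d^{2/3},N_\delta\}\rfloor$. If $J$ is below a universal constant, then $\mathcal E(h)\ge d$ suffices. Otherwise apply Lemma 5.4 with $A=J^{3/2}$ and the function $\zeta$ of Lemma 5.5.

Each $G_l$ is a combination of functions $e^{\vartheta\cdot x}$ with $\vartheta\in[-1,0]^d$ and $\vartheta_l=0$. Its coefficients have absolute sum at most $C(8J)^{2J}$. For these $\vartheta$, (3) and (4) give
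$$\lambda\,\big|\mathbb E[he^{\vartheta\cdot x}\mid x_l=0]\big|=\mathbb E[e^{\vartheta\cdot x}]\,\big|(\mathbb E_\vartheta\mathcal A_\vartheta h)_l\big|\le\delta .$$
The boundary term in (7) is therefore at most $C(8J)^{2J}\delta$, which is zero if $\delta=0$. If $\delta>0$, then $8J\le N_\delta\le\log(1/\delta)$ implies $(8J)^{2J}\le\delta^{-1/4}$. The boundary term is then at most $C\delta^{3/4}\le Ce^{-6J}\le1/2$. Since $\mathbb Eh=1$, (7) yields $\mathcal E(h)\ge cdJ^{3/2}$, as required.

**Part 2.** The lower bound follows from Lemma 5.3 and (3). The hypothesis gives $N_\delta=o(d^{1/3})$. In Appendix A.3 we thus have $A=\sqrt d$ eventually, $\eta\to0$ and $d\tau\to0$. By Lemma 5.1,
$$\mathcal E(h_\psi)\le d\|\psi'\|^2+d^2\|\psi\|^2+Cd=(\lambda+o(1))\,d^{3/2},$$
while $\mathbb Eh_\psi\to1$. Now apply (3).

**Part 3.** Let $\kappa$ be exact. Its weight $h$ at zero vanishes on $\partial V$, and $v_0=\mathcal E(h)$. The extension of $h$ which is odd in every coordinate is regular, so (13) and (15) hold for this extension, with expectations under $\mathcal N(0,I_d)$.

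Take $f=\prod_l\operatorname{sgn}x_l$, whose inner product with the extension is $1$. Sheppard's formula gives $\mathbb E[fU_tf]=(\frac2\pi\arcsin e^{-t})^d$. Substituting $e^{-t}=\cos s$ in (15), we obtain $1\le\mathcal E(h)\,I$, where
$$I=\int_0^{\pi/2}\Big(1-\frac{2s}\pi\Big)^d\cos^{d-1}s\,\sin s\,\mathrm ds\le\int_0^\infty se^{-2ds/\pi}\,\mathrm ds=\frac{\pi^2}{4d^2}.$$
After scaling $s$ by $d$, dominated convergence gives $I\sim\pi^2/(4d^2)$.

Equality in (15) is approached by the partial sums $p$ of $\sum_\alpha f_\alpha H_\alpha/(|\alpha|+d)$. These polynomials are odd in each coordinate, so they vanish on $\partial V$. Replacing $p$ by $|p|$ preserves $\mathcal E$, does not decrease the mean on $V$, and makes the rank-one kernel admissible. Hence $\mathcal V_0(0)=1/I$. ∎

### A.8 Proof of Corollary 5.8

Use Proposition 5.2 with $\delta=d^{-d^{1/3}}$, for which $N_\delta\le3d^{1/3}$ and $A\asymp\sqrt d$. For this rank-one kernel, (2) reads $\hat\theta-\theta=-\overline{\mathcal A_\theta h_\psi}\big/\overline{h_\psi}$.

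By Appendix A.3, the numerator has second moment at most $C(d^{3/2}/n+\delta^2)\le Cd^{3/2}/n$. By (11) and Chebyshev's inequality, the denominator is below $1/4$ with probability at most $C\sqrt d/n$. Markov's inequality completes the proof. ∎

### A.9 Proof of Proposition 6.1

Here $O(\cdot)$ may depend on $d$ and is uniform on $\Theta$. We have $q_\theta=(2r)^{-d}(1+O(r))$, so $\mathrm{CR}_\theta\sim3d/r^2$.

Use the kernel in (6) with $\psi(x)=(3x^2/r^2-1)/2$. Let $x'_l$ have $l$-th coordinate $r$ and all other coordinates $r/\sqrt3$. Again $\mathcal H$ is spanned by $h_\psi$. Since $\psi$ is orthogonal to affine functions on $(-r,r)$, its mean under each marginal is $O(r^2)$.

On both faces $x_l=\pm r$ we have $h_\psi=-\sum_{j\ne l}\psi(x_j)$, and the marginal densities at $r$ and $-r$ differ by $O(1)$. So (1) gives $\delta(\kappa)=O(r^2)$. As $\nabla h_\psi=-3x/r^2$, (3) gives $v_\theta\sim3d/r^2$.

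For an exact class with weight $h$, the function $f=hq_\theta$ vanishes on $\partial V$ and has integral one. Let $D(x)=\min_l(r-|x_l|)$. Since $D^{-2}\le\sum_l(r-|x_l|)^{-2}$, the one-dimensional Hardy inequality gives $\int f^2/D^2\le4\int|\nabla f|^2$. Therefore
$$1\le4\int_V|\nabla f|^2\int_VD^2\le4v_\theta\,\sup_Vq_\theta\int_VD^2=(1+O(r))\,\frac{8r^2v_\theta}{(d+1)(d+2)}.$$
Since $(d+1)(d+2)>d^2$, we get $v_\theta/\mathrm{CR}_\theta\ge d/24$ for small $r$. ∎

### A.10 Proof of Theorem 6.2

Write points as $(x_0,x)$ with $x\in(0,\infty)^d$. Let $Q$ be the standard Gaussian conditioned on $\mathbb R\times(0,\infty)^d$. The indices $i,j,l$ run over $1,\dots,d$.

**A field with divergence close to one.** Put $s_0=d^{-2}$ and $u_s(x)=\prod_j(1-e^{-x_j/s})$. Define $F_0=0$ and
$$F_l(x)=-\int_{s_0}^1\Big(1+\frac{x_l}s\Big)e^{-x_l/s}\prod_{j\ne l}(1-e^{-x_j/s})\,\mathrm ds .$$
Since $\partial_y[(1+y/s)e^{-y/s}]=\partial_s[1-e^{-y/s}]$, we have $\operatorname{div}F=u_{s_0}-u_1$.

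For $0<s\le1$,
$$\mathbb E_Q(1-e^{-x_j/s})^2\le1-cs,\qquad\mathbb E_Q\big[(1+x_l/s)^2e^{-2x_l/s}\big]\le Cs.$$
Also $\mathbb E_Q(1-u_{s_0})^2\le\sum_j\mathbb E_Qe^{-x_j/s_0}\le1/d$. Minkowski's inequality gives
$$\|F\|_{L^2(Q)}\le C\int_0^1\sqrt{sd}\;e^{-csd}\,\mathrm ds\le\frac Cd,\qquad\|1-\operatorname{div}F\|_{L^2(Q)}\le\frac C{\sqrt d}.\tag{16}$$

Let $B_l=-F_l|_{x_l=0}\in[0,1]$. Differentiating under the integral gives
$$|F_l|\le1,\qquad|\partial_lF_l|\le d^2,\qquad0\le\partial_jB_l\le d^2e^{-x_j},\qquad|\partial_i\partial_jB_l|\le d^2e^{-(x_i+x_j)/2}.$$

**The domain.** Set $\omega=d^{-12}$ and
$$\Xi_l=3d^4\Big(1+\sum_{j\ne l}e^{-x_j}\Big),\qquad\Gamma_l=B_l+\Xi_l,$$
$$V=\{(x_0,x)\in\mathbb R\times(0,\infty)^d:\ x_l>\omega e^{x_0}\Gamma_l(x)\text{ for all }l\}.$$
The function $\Gamma_l$ does not depend on $x_l$, and satisfies $1\le\Gamma_l\le4d^5$ and $-3d^4\le\partial_j\Gamma_l\le0$.

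To see that $V$ is convex, differentiate $e^{x_0}\Gamma_l$ twice in a direction $(\sigma,y)$. The term $e^{x_0}\Xi_l$ contributes $3d^4e^{x_0}T$, where
$$T=\sigma^2+\sum_{j\ne l}e^{-x_j}(\sigma-y_j)^2.$$
By the triangle and Cauchy–Schwarz inequalities, $S=\sum_{j\ne l}e^{-x_j/2}|y_j|\le d\sqrt T$. The term $e^{x_0}B_l$ therefore contributes at least
$$-e^{x_0}d^2(2|\sigma|S+S^2)\ge-3d^4e^{x_0}T.$$
So each $e^{x_0}\Gamma_l$ is convex, and hence so is $V$.

A union bound gives $Q(V)\ge1-Cd^{-6}$. For large $d$, the density $q_0$ is thus at most twice that of $Q$, and (16) also holds in $L^2(q_0)$. Under $Q$, centred unit linear forms have variance at least $1-2/\pi$ and bounded fourth moment. Conditioning on $V$ changes their variance by $o(1)$, which gives $\mathrm{CR}_0\le Cd$.

Almost every point of $\partial V$ lies on some face $x_l=\omega e^{x_0}\Gamma_l$ and has $\hat u=\nu_l/|\nu_l|$, where
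$$\nu_l=-e_l+\omega e^{x_0}\Big(\Gamma_le_0+\sum_j\partial_j\Gamma_l\,e_j\Big).$$

**Lower bound.** Let $\delta(\kappa)\le d^{-13}$, let $h$ be the weight of $\kappa$ at zero, and put $\mathcal E=\|\mathcal A_0h\|^2$.

First, the field $Z=(0,x)$ satisfies $Z\cdot\nu_l\le0$. Applying (1) to the field $hZ$ gives
$$0\ge2\,\mathbb E[h\,\mathcal A_0h\cdot Z]+\mathbb E[h^2|Z|^2]+d\|h\|^2\ge d\|h\|^2-\mathcal E .\tag{17}$$

Next, define
$$\Psi=\omega^{-1}e^{-x_0}e_0+\sum_l\Xi_le_l .$$
This is a combination of coordinate vectors multiplied by $e^{\vartheta\cdot(x_0,x)}$, with $\vartheta\in\{0,-e_0,\dots,-e_d\}\subset\Theta$. Its coefficients have absolute sum at most $Cd^{12}$, and each exponential has $q_0$-mean at most $C$. By (1) and (3),
$$\Big|\oint_{\partial V}q_0h\,\Psi\cdot\hat u\,ds\Big|\le Cd^{12}\delta(\kappa)\le\tfrac12 .\tag{18}$$

On face $l$ we have
$$\Psi\cdot\nu_l=B_l+\omega e^{x_0}\sum_j\Xi_j\,\partial_j\Gamma_l,\qquad F\cdot\nu_l=-F_l+\omega e^{x_0}\sum_jF_j\,\partial_j\Gamma_l,$$
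and $|F_l+B_l|\le d^2x_l\le4\omega d^7e^{x_0}$. Hence
$$|(\Psi-F)\cdot\nu_l|\le C\omega d^{10}e^{x_0}=Cd^{-2}e^{x_0}.$$
The divergence-free field $U=-e^{x_0}\sum_le_l$ satisfies $U\cdot\nu_l\ge e^{x_0}$ and $\|U\|\le C\sqrt d$. Applying (1) to $|h|$ and $U$,
$$\Big|\oint_{\partial V}q_0h\,(\Psi-F)\cdot\hat u\,ds\Big|\le\frac C{d^2}\oint_{\partial V}q_0|h|\,U\cdot\hat u\,ds=\frac C{d^2}\,\mathbb E\big[\mathcal A_0|h|\cdot U\big]\le\frac{C\sqrt{\mathcal E}}{d^{3/2}}.\tag{19}$$

Combining (1) with (16)–(19),
$$1=\mathbb Eh=\mathbb E[h(1-\operatorname{div}F)]-\mathbb E[\mathcal A_0h\cdot F]+\oint_{\partial V}q_0h\,F\cdot\hat u\,ds\le\frac{C\sqrt{\mathcal E}}d+\frac12 .$$
So $\mathcal E\ge cd^2$, and (3) gives $v_0(\kappa)\ge cd^2$.

**Upper bound.** Take the exact rank-one kernel generated by
$$w=\min\Big\{\frac1d,\ \min_l\big(x_l-\omega e^{x_0}\Gamma_l\big)\Big\}.$$
A union bound gives $\mathbb Ew\ge c/d$. Since $0\le w\le1/d$ and $|\nabla w|\le1+Ce^{x_0}$, we have $\|\mathcal A_0w\|\le C$. Hence $v_0\le Cd^2$. ∎
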